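# A Short Convergence Proof for the Qi–Yang SQP Algorithm for Nonlinear Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Yang combined a regularized quadratic subproblem with a differentiable exact penalty function in an SQP algorithm for inequality constrained optimization. We give a short, self-contained proof of their convergence theorems for the unchanged algorithm. Under their assumptions of boundedness, constraint regularity and uniform positive definiteness, the parameters change finitely often and every accumulation point is a KKT point. If one such point satisfies the strong second-order sufficient condition, the whole sequence converges. If the directions are also superlinearly convergent, the unit steplength is eventually accepted. Strict complementarity is not required, and twice continuously differentiable data suffice, so the additional smoothness assumed by Qi and Yang is removed.

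**Key words:** SQP method, exact penalty function, global convergence, superlinear convergence, Maratos effect

## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min f(x)\quad \text{s.t.}\quad g(x)\le 0,$$

with twice continuously differentiable functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$.

A sequential quadratic programming (SQP) method for $(P)$ faces two difficulties. Its subproblems may be inconsistent, and its merit function may reject good steps near a solution (the Maratos effect). Spellucci [12] treated the first by penalized slack variables. For the second, Powell and Yuan [8] and Di Pillo, Facchinei and Grippo [1] used differentiable exact penalty functions. Facchinei [3], working with the penalty function of Lucidi [6], obtained superlinear convergence without strict complementarity.

Qi and Yang [9] joined these two approaches. They proved that their algorithm converges globally [9, Theorem 4.1] and accepts the unit steplength along superlinearly convergent directions [9, Theorem 5.1]. Theirs is the only analysis of this algorithm known to us. It uses several subsequence arguments and a fourfold partition of the constraints. It also relies on two theorems of [12], a series of results of [3] and [6], and the theory of $SC^1$-functions in [2].

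We prove both theorems using only calculus, compactness and the KKT conditions of a convex quadratic program. The simplifications are the following.

- One inequality for the subproblem multiplier controls both subproblems and all updates of the slack penalty.
- Two direct estimates, for zero and nonzero slacks, give a single threshold for the merit parameter that is valid throughout the run. They need no partition of the constraints and no stability theory for quadratic programs.
- One uniform steplength estimate gives both termination of the line search and global convergence.
- Acceptance of the unit steplength follows from an expansion at the limit point alone. Assumption A5 of [9], that the entries of $\nabla f$ and $\nabla g$ are $SC^1$-functions, becomes unnecessary.

Several ingredients have precedents. Bounding multipliers by a strictly feasible direction is classical (cf. Gauvin [4]), and our uniform direction (14) is a variant of the one from [12] used in [9]. Our estimate for zero slacks condenses formulas (50)–(55) of [9] and is of a type familiar for augmented Lagrangians [11]. The bound in Lemma 4.1 appears in [3, 9]. The comparison with half the directional derivative in Theorem 5.1 is the standard one, used in [2]. The device that avoids third derivatives, a continuous matrix multiplying a vanishing residual, is used for another merit function by Stella, Themelis and Patrinos [13]. No result of these papers is assumed below.

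Section 2 introduces the assumptions and the merit function, and Section 3 the algorithm. Sections 4 and 5 treat global and superlinear convergence, and Section 6 concludes. Two estimates are proved in Appendix A.

We write $I=\{1,\dots,m\}$ and $e=(1,\dots,1)^T$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_1$ is the $\ell_1$-norm, and $\nabla g$ is the transposed Jacobian. Maxima and inequalities between vectors are componentwise, and $y^+=\max(y,0)$. Further,

$$\psi(x)=e^Tg^+(x),\qquad G(x)=\operatorname{diag}(g_i(x)),\qquad P(x)=\{i: g_i(x)>0\}.$$

Arguments are omitted when they are clear.

## 2. Preliminaries

Let $\mathcal F=\{x:g(x)\le0\}$ and $L(x,\rho)=f(x)+\rho^Tg(x)$. Derivatives of $L$ are taken in $x$. A KKT pair $(x,\rho)$ satisfies $\nabla L(x,\rho)=0$, $g\le0$, $\rho\ge0$ and $G\rho=0$. For a fixed $\alpha>0$, put

$$a(x)=\alpha-\sum_{i}g_i^+(x)^3,\qquad \mathcal A=\{x:a(x)>0\}.$$

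The following assumptions of [9] are in force throughout.

ASSUMPTION A1. $\mathcal A$ is bounded.

ASSUMPTION A2. If $x\in\mathcal F$, the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent.

ASSUMPTION A3. If $x\in\bar{\mathcal A}\setminus\mathcal F$, some $z$ satisfies $\nabla g_i(x)^Tz<0$ for all $i$ with $g_i(x)\ge0$.

The multiplier function of [6], which extends that of [5], is

$$\lambda(x)=-M^{-1}\nabla g^T\nabla f,\qquad M=\nabla g^T\nabla g+G^2+\sum_i(g_i^+)^3I_m. \tag{1}$$

For $x\in\mathcal A$ and $\epsilon>0$, the merit function is

$$Z(x;\epsilon)=f+\lambda^Tc+\frac{\|c\|^2}{2s},\qquad s=\frac{\epsilon a(x)}2,\qquad c=c(x;\epsilon)=\max(g,-s\lambda). \tag{2}$$

Note that $c\ge g$, and hence $\|c\|\ge\|g^+\|$. We also use the nonnegative vectors $p$ and $b$ given by

$$p=\lambda+\frac cs=\Big(\lambda+\frac gs\Big)^+,\qquad b_i=\frac{3\|c\|^2}{2sa}(g_i^+)^2. \tag{3}$$

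PROPOSITION 2.1.

(i) *The function $\lambda$ is defined and continuously differentiable on $\mathbb R^n$. For all $x$ and $\rho$,*

$$M(\rho-\lambda(x))=\nabla g^T\nabla L(x,\rho)+G^2\rho+\sum_i(g_i^+)^3\rho. \tag{4}$$

(ii) *A point $x\in\mathcal A$ is a KKT point if and only if $\nabla L(x,\lambda(x))=0$ and $c(x;\epsilon)=0$. Its only multiplier is then $\lambda(x)$.*

(iii) *The function $Z(\cdot;\epsilon)$ is continuously differentiable on $\mathcal A$, and*

$$\nabla Z=\nabla f+\nabla g\,(p+b)+\nabla\lambda\,c. \tag{5}$$

*Proof.* (i) The matrix $M$ is positive semidefinite. If $y^TMy=0$ with $y\ne0$, then $x\in\mathcal F$, $Gy=0$ and $\nabla g\,y=0$, contrary to A2. So $M$ is invertible, and both claims follow from (1).

(ii) The equation $c=0$ is equivalent to $g\le0$, $\lambda\ge0$, $G\lambda=0$. At a KKT pair $(x,\rho)$ the right side of (4) vanishes, so $\rho=\lambda(x)$.

(iii) We have $Z-f=\|(g+s\lambda)^+\|^2/(2s)-s\|\lambda\|^2/2$. The partial derivatives of this expression in $g$, $\lambda$ and $s$ are $p$, $c$ and $-\|c\|^2/(2s^2)$. Apply the chain rule with $\nabla s=-(3s/a)\sum_i(g_i^+)^2\nabla g_i$. □

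## 3. Algorithm

Let $x\in\mathcal A$ and $P=P(x)\subseteq A\subseteq I$. Let $H$ be symmetric positive definite and $\tau,\beta>0$. Both subproblems of [9] have the form

$$QP(w)\qquad\begin{array}{ll}\min & \frac12d^THd+\nabla f^Td+\tau w^Tu+\frac12\beta\|u\|^2\\[2pt] \text{s.t.} & g_i+\nabla g_i^Td\le u_i\ \ (i\in A),\qquad u\ge0,\qquad u_i=0\ \ (i\notin P).\end{array}$$

The first has $w=e$. The second has $w=v$, where

$$v_i=g_i^++\frac{3\|g^+\|^2}{2a}(g_i^+)^2 .$$

The objective is strongly convex and $(0,g^+)$ is feasible, so there is a unique solution $(d,u)$. It has a multiplier $\rho\ge0$, extended by zero outside $A$, such that

$$Hd+\nabla f+\nabla g\,\rho=0,\qquad \rho_i(g_i+\nabla g_i^Td-u_i)=0\quad(i\in I), \tag{6}$$

$$\rho_i\le\tau w_i+\beta u_i\quad(i\in P),\qquad\text{with equality if }u_i>0. \tag{7}$$

Progress towards feasibility is measured by the test

$$T(w)\qquad w^Tu\le(1-\omega/\tau)\,w^Tg^+.$$

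To avoid second derivatives, $\nabla Z^Td$ is replaced by

$$DZ(x,d;\epsilon,t)=\nabla f^Td+(p+b)^T\nabla g^Td+q^Tc,\qquad q=\frac{\lambda(x+td)-\lambda(x)}t. \tag{8}$$

Here is Algorithm 3.1 of [9] in this notation, with its step numbers retained.

ALGORITHM 3.1. Choose $x^1\in\mathcal A$; $\theta,\sigma,\omega\in(0,1)$; $\mu\in(0,\frac12)$; $\sigma_1>1$; and initial values of $H$ and of $\beta,\tau,\gamma,\epsilon>0$. Put $x:=x^1$ and $k:=1$.

- **Step 0.** Put $\delta:=s\max\{|\lambda_i|:g_i+s\lambda_i\ge0\}$, with $\max\emptyset=0$. Put $A:=\{i:g_i\ge-\delta\}$ and $P:=P(x)$.
- **Step 1.** Let $(d,u)$ solve $QP(e)$. Stop if $(d,u)=(0,0)$.
- **Step 2.** If $T(e)$ holds, go to Step 4.
- **Step 3.** Put $\tau:=\sigma_1\tau$ and return to Step 1.
- **Step 4.** If $\psi\le\gamma$ and $u\neq0$, put $\gamma:=\gamma/\sigma_1$ and $\tau:=\sigma_1\tau$.
- **Step 5.** If $T(v)$ holds, go to Step 8.
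- **Step 6.** Let $(d,u)$ solve $QP(v)$. If $T(v)$ holds, go to Step 8.
- **Step 7.** Put $\tau:=\sigma_1\tau$ and return to Step 6.
- **Step 8.** Put $t:=1$.
- **Step 9.** Go to Step 11 if
$$DZ(x,d;\epsilon,t)\le-\tfrac12\Delta,\qquad\text{where }\Delta=\max\{d^THd,\|c(x;\epsilon)\|^2\}. \tag{9}$$
- **Step 10.** Put $\epsilon:=\sigma\epsilon$. Go to Step 13 if $Z(x;\epsilon)>Z(x^1;\epsilon)$, and to Step 9 otherwise.
- **Step 11.** Go to Step 12 if $x+td\in\mathcal A$ and
$$Z(x+td;\epsilon)\le Z(x;\epsilon)+\mu t\,DZ(x,d;\epsilon,t). \tag{10}$$
Otherwise put $t:=\theta t$ and return to Step 9.
- **Step 12.** Record $(x^k,d^k,t^k):=(x,d,t)$. Put $x:=x+td$ and $k:=k+1$, choose new $H,\beta$, and return to Step 0.
- **Step 13.** Put $x:=x^1$, choose new $H,\beta$, and return to Step 0.

As in [9], we assume the following from now on.

ASSUMPTION A4. There is $C>0$ such that every $H$ used is symmetric positive definite with $\|H\|,\|H^{-1}\|\le C$, and every $\beta$ used lies in $[1/C,C]$.

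Fix a run of the algorithm. A *pass* begins at Step 0 and lasts until the next visit to Step 0, if there is one. We do not presuppose that passes are finite. Constants, including those in $O(\cdot)$, may depend on the run, but not on the pass or on the current values of $\tau$, $\epsilon$ and $t$.

LEMMA 3.1. *The points $x$ of all passes lie in a compact set $\mathcal K\subset\mathcal A$. In particular, $v$ is bounded.*

*Proof.* Every pass starts with $x\in\mathcal A$ and $Z(x;\epsilon)\le Z(x^1;\epsilon)$. Indeed, Step 12 does not increase $Z$, by (9) and (10), and a violation arising in Step 10 resets $x$ to $x^1$. Now

$$\epsilon Z=\epsilon(f+\lambda^Tc)+\|c\|^2/a,$$

and $f,\lambda,c$ are uniformly bounded on $\mathcal A$ because $\epsilon$ never increases. Hence $\|g^+\|^2/a\le\|c\|^2/a\le K_0$ at the start of every pass, for some constant $K_0$. Take $\mathcal K=\{x\in\bar{\mathcal A}:\|g^+\|^2\le K_0a\}$. This compact set lies in $\mathcal A$, since $a$ and $g^+$ cannot vanish together. □

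The next proposition contains all the estimates we need for the subproblems. It is proved in Appendix A.

PROPOSITION 3.1. *There are $K,\eta>0$ such that, whenever $QP(w)$ is solved in Step 1 or Step 6:*

(i) $\|\rho\|+\|d\|\le K(1+\tau)$;

(ii) *if $T(w)$ fails, then $\tau w^Tg^+\le K$;*

(iii) *if $w=e$, $\psi\le\eta$ and $\tau>K$, then $u=0$.*

LEMMA 3.2.

(i) *If the algorithm stops, then $x$ is a KKT point.*

(ii) *If Step 4 is reached with $u=0$, the algorithm goes through Step 5 directly to Step 8 and changes nothing on the way.*

(iii) *At Step 9, $T(v)$ holds, $d\ne0$, and $A$ contains every $i$ with $p_i>0$.*

*Proof.* (i) If $(d,u)=(0,0)$, then $g\le0$ because $P\subseteq A$. The remaining KKT conditions follow from (6).

(ii) With $u=0$, Step 4 does nothing, and both $T(e)$ and $T(v)$ say that $g^+=0$ or $\tau\ge\omega$.

(iii) Step 8 is entered only when $T(v)$ holds. If $d=0$, then $u\ge g^+$, and $T(v)$ forces $g^+=0$. But then $u=0$, and by (ii) the pair $(0,0)$ came from Step 1, where the algorithm would have stopped.

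Let $p_i>0$, that is, $g_i+s\lambda_i>0$. If $g_i\ge0$, then $i\in A$. Otherwise $\lambda_i>0$, so the value $s_0\ge s$ used in Step 0 also satisfies $g_i+s_0\lambda_i>0$. Thus $\delta\ge s_0\lambda_i>-g_i$, and again $i\in A$. □

## 4. Global Convergence

We show first that $\tau$ and $\gamma$ become constant, and then that $\epsilon$ does. The convergence theorem follows by an Armijo argument.

PROPOSITION 4.1. *The parameters $\tau$ and $\gamma$ change finitely often. Let $\tilde\tau,\tilde\gamma$ be their final values. In all but finitely many passes, $\psi\le\tilde\gamma$ implies that Step 8 is entered from Step 5 with $u=0$.*

*Proof.* A test $T(w)$ can fail only if $g^+\neq0$, and then $w^Tg^+$ is a positive number fixed during the pass. By Proposition 3.1(ii), each pass therefore changes $\tau$ finitely often.

Suppose that $\tau$ changes infinitely often. Then there are infinitely many passes, and all late ones start with

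$$\tau>\max\{\omega,\ K,\ K/\eta,\ mK/\eta^2\}.$$

Consider such a pass. If $\psi\le\eta$, then Step 1 gives $u=0$ by Proposition 3.1(iii). So $T(e)$ holds, and $\tau$ is unchanged by Lemma 3.2(ii). If $\psi>\eta$, then $e^Tg^+>\eta$ and $v^Tg^+\ge\|g^+\|^2>\eta^2/m$, so Proposition 3.1(ii) excludes Steps 3 and 7.

Thus every late change occurs in Step 4 with $\gamma\ge\psi>\eta$. Each one divides $\gamma$ by $\sigma_1$, so there are only finitely many, a contradiction.

Finally, $\gamma$ changes only when $\tau$ does. If Step 4 changes nothing and $\psi\le\tilde\gamma$, then $u=0$, and Lemma 3.2(ii) applies. □

By Proposition 3.1(i), $d$ and $\rho$ are therefore bounded over the whole run.

LEMMA 4.1. *For the subproblem solutions with $u=0$, we have $\rho-\lambda(x)=O(\|d\|)$.*

*Proof.* By (6) and the constraints of the subproblem,

$$\nabla L(x,\rho)=-Hd,\qquad g_i\rho_i=-\rho_i\nabla g_i^Td,\qquad g_i^+\le|\nabla g_i^Td|.$$

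So each term on the right of (4) is $O(\|d\|)$, and $M^{-1}$ is bounded on $\mathcal K$. □

The proof of the following proposition is in Appendix A.

PROPOSITION 4.2. *There is $\bar\epsilon>0$ such that (9) holds at every visit to Step 9 with $\epsilon\le\bar\epsilon$. Consequently Steps 10 and 13 are executed finitely often, and $\epsilon$ reaches a final value $\tilde\epsilon>0$.*

THEOREM 4.1. *Under A1–A4, Algorithm 3.1 either stops at a KKT point of $(P)$ or generates an infinite bounded sequence $\{x^k\}$. In the second case:*

(i) $d^k\to0$ *and* $c(x^k;\tilde\epsilon)\to0$;

(ii) *every accumulation point of $\{x^k\}$ is a KKT point of $(P)$;*

(iii) *for large $k$, the direction $d^k$ comes from Step 1 and has slack $u=0$.*

*Proof.* Let $\epsilon=\tilde\epsilon$. Since $x\in\mathcal K$ and $d$ is bounded, the segments $[x,x+td]$ lie in one compact subset of $\mathcal A$ for all small $t$. On that set $\nabla Z$ and $\nabla\lambda$ are uniformly continuous. By (5) and (8), $Z(x+td)-Z(x)=t\,DZ+o(t)$, uniformly over the passes. At Step 11 inequality (9) holds, so

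$$Z(x+td)-Z(x)-\mu t\,DZ\le-\tfrac12(1-\mu)t\Delta+o(t).$$

Hence for each $\zeta>0$ there is $t_\zeta\in(0,1]$ such that Step 11 accepts whenever $\Delta\ge\zeta$ and $t\le t_\zeta$.

By Propositions 4.1 and 4.2, an infinite loop with $k$ fixed would eventually alternate between Steps 9 and 11 with $\epsilon=\tilde\epsilon$. This is now excluded, because $\Delta>0$ by Lemma 3.2(iii). Together with Lemmas 3.1 and 3.2(i), this proves the first assertion.

After the last execution of Steps 10 and 13, the values $Z(x^k)$ decrease, and they are bounded below on $\mathcal K$. An iteration with $\Delta\ge\zeta$ has $t^k\ge\theta t_\zeta$, so it lowers $Z$ by at least $\mu\theta t_\zeta\zeta/2$. There can be only finitely many such iterations. Thus $\Delta\to0$, which gives (i) by A4.

Since $\|g^+\|\le\|c\|$, we get $\psi(x^k)\to0$, and Proposition 4.1 gives (iii). By (6) and Lemma 4.1, $\nabla L(x^k,\lambda(x^k))=O(\|d^k\|)\to0$. So every accumulation point satisfies both equations of Proposition 2.1(ii), which proves (ii). □

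## 5. Superlinear Convergence

Let $\{x^k\}$ be infinite, let $x^*$ be an accumulation point, and put $\lambda^*=\lambda(x^*)$. We fix $\epsilon=\tilde\epsilon$. Of the two further assumptions in [9], only the following is used, and we keep its label.

ASSUMPTION A6. $h^T\nabla^2L(x^*,\lambda^*)h>0$ for every $h\ne0$ such that $\nabla g_i(x^*)^Th=0$ whenever $\lambda_i^*>0$.

The next result follows from well-known facts [7, 10]. The smooth multiplier function allows a short direct proof.

PROPOSITION 5.1. *Under A1–A4 and A6, $x^k\to x^*$.*

*Proof.* We first show that $x^*$ is an isolated KKT point. Otherwise there is a sequence of KKT points $y=x^*+h$ with $0\ne h\to0$ and $h/\|h\|\to\bar h$. If $\lambda^*_i>0$, then eventually $\lambda_i(y)>0$ and $g_i(y)=0$, so $\nabla g_i(x^*)^T\bar h=0$.

Multiply the equation $\nabla L(y,\lambda^*)=-\nabla g(y)(\lambda(y)-\lambda^*)$ by $h$. Using $\lambda(y)-\lambda^*=O(\|h\|)$ and complementarity, we obtain

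$$\begin{aligned}h^T\nabla^2L(x^*,\lambda^*)h+o(\|h\|^2)&=-(\lambda(y)-\lambda^*)^T(g(y)-g(x^*))\\&=\lambda(y)^Tg(x^*)+(\lambda^*)^Tg(y)\le0.\end{aligned}$$

So $\bar h$ violates A6.

Choose $r>0$ such that no other KKT point lies within distance $2r$ of $x^*$. By Theorem 4.1, only finitely many iterates satisfy $r\le\|x^k-x^*\|\le2r$, and eventually $\|x^{k+1}-x^k\|<r$. The sequence visits the ball of radius $r$ about $x^*$ infinitely often, so it eventually stays there. Its only accumulation point is then $x^*$. □

LEMMA 5.1. *There is a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$, with $\Phi(th)=t\Phi(h)$ for $t\ge0$, such that as $h\to0$,*

$$\nabla Z(x^*+h)=\Phi(h)+o(\|h\|), \tag{11}$$

$$Z(x^*+h)=Z(x^*)+\tfrac12\Phi(h)^Th+o(\|h\|^2). \tag{12}$$

*Proof.* By (3) and (5), $\nabla Z(x)=F(x)+N(x)c(x)$, where $F(x)=\nabla L(x,\lambda(x))$ is continuously differentiable and

$$N=\frac1s\nabla g+\nabla\lambda+\frac3{2sa}\sum_i(g_i^+)^2\,\nabla g_i\,c^T$$

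is continuous. Both $F$ and $c$ vanish at $x^*$.

Each $c_i$ is the maximum of two continuously differentiable functions. Hence $c_i(x^*+h)=c_i'(h)+o(\|h\|)$, where $c_i'(h)$ is the largest derivative along $h$ among those of the two functions that vanish at $x^*$. So (11) holds with $\Phi(h)=\nabla F(x^*)^Th+N(x^*)c'(h)$. Integrating $\nabla Z(x^*+th)^Th$ over $0\le t\le1$ gives (12). □

THEOREM 5.1. *Assume A1–A4, and assume A6 or merely that $x^k\to x^*$. If*

$$\|x^k+d^k-x^*\|=o(\|x^k-x^*\|), \tag{13}$$

*then $x^{k+1}=x^k+d^k$ for all large $k$. In particular, $\{x^k\}$ converges Q-superlinearly.*

*Proof.* In either case $x^k\to x^*$, by Proposition 5.1. Write $x=x^k$, $d=d^k$, $h=x-x^*$ and $D=DZ(x,d;\tilde\epsilon,1)$. By (13), $d=-h+o(\|h\|)$. Since $c(x)=O(\|h\|)$, formulas (5), (8) and (11) give

$$D=\nabla Z(x)^Td+\big[\lambda(x+d)-\lambda(x)-\nabla\lambda(x)^Td\big]^Tc(x)=-\Phi(h)^Th+o(\|h\|^2).$$

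Applying (12) at $h+d=o(\|h\|)$ and at $h$, we get

$$Z(x+d)-Z(x)=-\tfrac12\Phi(h)^Th+o(\|h\|^2)=\tfrac12D+o(\|d\|^2).$$

For large $k$, Step 10 is not executed. So (9) holds with $t=1$, and $D\le-\|d\|^2/(2C)$. Therefore

$$Z(x+d)-Z(x)-\mu D\le-\Big(\frac12-\mu\Big)\frac{\|d\|^2}{2C}+o(\|d\|^2)\le0$$

for large $k$. Since also $x+d\to x^*\in\mathcal A$, Step 11 accepts $t=1$. □

## 6. Conclusion

Both convergence theorems of Qi and Yang follow from a bound on the subproblem multiplier, a uniform descent estimate and an expansion of the merit function at the limit point. The algorithm is unchanged, and their Assumption A5 is not needed. As in [9], condition (13) is a hypothesis on the directions. We have not studied which updates of $H$ guarantee it.

## Appendix A

*Proof of Proposition 3.1.* There is $\kappa>0$ such that every $x\in\bar{\mathcal A}$ admits a vector $z$ with

$$\|z\|\le1,\qquad g+\nabla g^Tz\le g^+-\kappa e. \tag{14}$$

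Indeed, at a given point, A2 or A3 provides a direction along which every $g_i$ with $g_i\ge0$ has negative derivative. A small positive multiple $z$ of it satisfies $g+\nabla g^Tz<g^+$ in all components. The same $z$ works with a positive margin in a neighbourhood, and finitely many such neighbourhoods cover $\bar{\mathcal A}$.

Multiply (14) by $\rho$ and use (6):

$$\kappa\|\rho\|_1\le\rho^T(g^+-u)+(Hd+\nabla f)^T(z-d)\le\rho^T(g^+-u)+K_1. \tag{15}$$

The constant $K_1$ exists because $(Hd+\nabla f)^T(z-d)\le-\|d\|^2/C+O(1+\|d\|)$. All three assertions come from (15).

(iii) Put $\eta=\kappa/2$. If $\psi\le\eta$, then $\rho^T(g^+-u)\le\kappa\|\rho\|_1/2$, so $\|\rho\|_1\le2K_1/\kappa$. If also $w=e$ and some $u_i>0$, then (7) gives $\tau\le\rho_i\le2K_1/\kappa$.

(i) By (7), we have $\rho_i(g_i^+-u_i)\le(\tau w_i+\beta u_i)(g_i^+-u_i)$ for every $i$, with equality if $u_i>0$ or $i\notin P$. Moreover $u^T(g^+-u)\le\|g^+\|^2/4$. So (15) yields

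$$\kappa\|\rho\|_1\le\tau w^T(g^+-u)+K_2 \tag{16}$$

for a constant $K_2$. Since $w^Tu\ge0$ and $w^Tg^+$ is bounded by Lemma 3.1, we get $\rho=O(1+\tau)$. The same bound holds for $d=-H^{-1}(\nabla f+\nabla g\,\rho)$.

(ii) Failure of $T(w)$ means that $\tau w^T(g^+-u)<\omega w^Tg^+$. Then (16) bounds $\rho$ independently of $\tau$. By (7), $\tau w^Tu=\rho^Tu-\beta\|u\|^2\le\|\rho\|^2/(4\beta)$. Adding the two inequalities gives

$$\tau w^Tg^+<\omega w^Tg^++\|\rho\|^2/(4\beta)=O(1).\qquad\square$$

*Proof of Proposition 4.2.* Consider any visit to Step 9. Since $x$ and $d$ are bounded, $t\le1$, and $\lambda$ is continuously differentiable on $\mathbb R^n$, the quotient $q$ in (8) is $O(\|d\|)$.

*Case 1: $u=0$.* If $p_i>0$, then $c_i=g_i$, and $i\in A$ by Lemma 3.2(iii). Hence $\nabla g_i^Td\le-c_i$. If $b_i>0$, then $i\in P$, so $\nabla g_i^Td<0$. Therefore

$$(p+b)^T\nabla g^Td\le-p^Tc=-\lambda^Tc-\|c\|^2/s.$$

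By (6) and $g\le c$,

$$\nabla f^Td=-d^THd+\rho^Tg\le-d^THd+\rho^Tc.$$

Lemma 4.1 gives $\|\rho-\lambda+q\|\le K_3\|d\|$ for a constant $K_3$. Substituting in (8) and using $K_3\|d\|\|c\|\le\frac12d^THd+\frac12CK_3^2\|c\|^2$, we find

$$DZ\le-d^THd-\frac{\|c\|^2}s+(\rho-\lambda+q)^Tc\le-\frac12d^THd-\Big(\frac1s-\frac{CK_3^2}2\Big)\|c\|^2.$$

As $s\le\epsilon\alpha/2$, this implies (9) for all $\epsilon$ below a fixed threshold.

*Case 2: $u\ne0$.* Every pass of this kind has $\psi>0$, and all but finitely many have $\psi>\tilde\gamma$ by Proposition 4.1. So $\|g^+\|\ge\nu$ in all of them, for one constant $\nu>0$.

By (2) and (3), both $c$ and $sp$ equal $g^++O(s)$. Since $s/a=\epsilon/2$ and $s=O(\epsilon)$, it follows that $s(p+b)=v+O(\epsilon)$. The quantities $\nabla f^Td$, $q^Tc$ and $\Delta$ are bounded. The subproblem constraints and $T(v)$ now give

$$\begin{aligned}s\big(DZ+\tfrac12\Delta\big)&=v^T\nabla g^Td+O(\epsilon)\le v^T(u-g^+)+O(\epsilon)\\&\le-\frac\omega\tau\,v^Tg^++O(\epsilon)\le-\frac{\omega\nu^2}{\tilde\tau}+O(\epsilon).\end{aligned}$$

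Again (9) holds for all $\epsilon$ below a fixed threshold.

Choose $\bar\epsilon>0$ below both thresholds. Step 10 is executed only when $\epsilon>\bar\epsilon$, and it multiplies $\epsilon$ by $\sigma<1$, so it is executed finitely often. Step 13 is reached only from Step 10. □
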